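# The Probability of Deadlock for Planar Single-Integrator Robots with Decentralized Barrier Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized controllers based on control barrier functions (CBFs) keep robots apart, but can leave them in deadlock. Deadlock states are confined to the boundary of the safe set, and it has not been known how likely a team is to end there. We answer this question for $N$ planar single-integrator robots with proportional nominal controllers and evenly split CBF constraints. Starts and goals are uniformly random in a disc of radius $L$, and the robots cover at most a small fixed fraction of it. Let $R$ be the range at which the controller can begin to react, and let $\lambda=NR/L$. For $\lambda\le1$, the probability that some robot fails to reach its goal is of order $\lambda^3$, up to a factor $\log(2+L/R)$. For $\lambda\ge1$, the probability that all robots arrive is at most $\exp(-c\min\{\lambda^2,N\})$. The number of robots that a workspace supports is therefore set by its diameter rather than its area. With fixed gains, a constant fraction of a large team deadlocks with high probability, however small the robots are. This last conclusion survives arbitrary perturbations of the nominal controls of up to one sixth of their size.

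**Keywords:** Collision Avoidance, Control Barrier Functions, Deadlock, Random Instances

## 1 Introduction

A common way to make a multirobot system safe is to let each robot filter its own goal-seeking control through a quadratic program (QP) with CBF constraints [3]. The filter prevents collisions, but robots may come to rest away from their goals. Grover, Liu and Sycara [1] described these deadlocks as force equilibria and classified them for two and three robots. They observed that the two-robot deadlock set has measure zero, and asked for its basin of attraction and for an analysis of larger teams.

These two questions decide whether deadlock matters in practice. If its basin is negligible, deadlock is an artifact of symmetric benchmarks. If its basin fills the state space, the filter cannot be used on its own. Enumerating configurations does not settle the matter, because their number grows at least factorially with the team [1]. We instead ask:

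1. How likely is deadlock on a random task, as a function of the team size, the robot size and the gains?
2. How many robots can share a workspace before deadlock becomes typical?
3. Do small perturbations change the answer?

We work with the single-integrator controller studied in the journal version [2] of [1]. The double-integrator controller of [1] is not covered.

The answer depends on $\lambda=NR/L$, where $R$ is the reaction range and $L$ is the workspace radius. When $R\le L$, this is roughly the number of others that a typical robot meets on its way. Two robots meet with probability about $R/L$, and a third is present at the meeting with probability about $(R/L)^2$. One therefore expects about $\lambda^3$ three-robot meetings. We prove that isolated two-robot meetings almost surely resolve themselves, whereas three-robot meetings produce permanent deadlock at this rate when $\lambda$ is small. Deadlock becomes typical as soon as a typical robot of a large team meets many others. This can happen while the robots cover a vanishing fraction of the workspace.

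Section 3 reviews the controller and Section 4 states the main theorem. Sections 5 and 6 analyze two and three robots. Sections 7 and 8 use these analyses to bound the probability of deadlock from below and from above.

## 2 Prior Work

Two lines of work are relevant: analyses of deadlock under reactive controllers, and probabilistic studies of many interacting bodies.

### 2.1 Prior Work on Deadlock in Avoidance Control

Deadlock was noted when decentralized barrier certificates [3] and buffered Voronoi cells [4] were introduced. Both papers distinguish a robot stalled on an edge of its feasible polygon from one stalled at a vertex, and both propose heuristics for escaping. The equilateral three-robot deadlock that we use is Category A of [1]. The closest result to ours is in [2], which proves convergence to deadlock from collinear two-robot and symmetric three-robot initial conditions. Those initial conditions have measure zero. Stable undesired equilibria of CBF-QPs near obstacles are exhibited in [6].

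Jankovic and Santillo [5] simulated five double integrators with random starts and goals in a disc. They observed gridlock in a few percent of the trials with decentralized controllers, and in none with a centralized one. Other work changes the controller to obtain guarantees against deadlock under additional conditions [7, 8].

### 2.2 Prior Work on Random Many-Body Systems

Jamming of agents with random targets has been studied through simulations and approximations, in models with other interaction rules [9, 10]. For the Biham–Middleton–Levine lattice traffic model, jamming is proved at high density [11]. The regime in which $\lambda$ is of order one is the Boltzmann–Grad scaling of kinetic theory [12]. Our upper bound borrows an idea from the cluster expansion for hard spheres [13], namely to integrate over the relative translation of two clusters when they first meet. Our dynamics are not volume preserving, and an encounter can last arbitrarily long, so the hard-sphere estimates do not apply directly.

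In contrast to these works, we bound the probability of deadlock of the unmodified controller from both sides, for every team size and all gains. We know of no earlier bounds of this kind.

## 3 Avoidance Control with CBFs: Review

Robot $i$ has position $p_i\in\mathbb R^2$ and dynamics $\dot p_i=u_i$. Its start $x_i$ and goal $g_i$ lie in the disc $W$ of radius $L$ about the origin. There are no walls or obstacles. An instance is *feasible* if the starts are more than the safety distance $D\ge0$ apart, and so are the goals.

Write $r_{ij}=\|p_j-p_i\|$ and $\nu_{ij}=(p_j-p_i)/r_{ij}$. The nominal control is $\hat u_i=k_p(g_i-p_i)$, and the applied control is

$$u_i=\arg\min_u\ \|u-\hat u_i\|^2\quad\text{subject to}\quad \nu_{ij}^Tu\le\beta(r_{ij})\ \text{ for all } j\ne i, \tag{1}$$

where

$$\beta(r)=\frac{\gamma}{4}\,r^{1-a}h(r),\qquad h(r)=r^a-D^a,\qquad a\in\{1,2\}. \tag{2}$$

The choice $a=2$ is the CBF-QP of [2]. The choice $a=1$, $\gamma=2k_p$ is the continuous-time form of the buffered Voronoi cell rule [4], without its deadlock heuristic. In both cases $\beta$ is strictly increasing for $r>D$, the ratio $\beta(r)/r$ is nondecreasing, and $\frac\gamma4(r-D)\le\beta(r)\le\frac\gamma4r$.

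Define the *reaction range* and the *load* by

$$R=D+\frac{8k_pL}{\gamma},\qquad \lambda=\frac{NR}{L}.$$

Except in Section 4, we choose units with $L=k_p=1$. The letters $c,C$ denote positive constants that may change from line to line, and $B(z,r)$ is the disc of radius $r$ about $z$.

**Lemma 1 (Basic Properties).**

1. Wherever all $r_{ij}>D$, the control $u_i$ is locally Lipschitz in the positions, the nominal control, $\gamma$ and $D$.
2. For any nominal controls, $\dot r_{ij}\ge-2\beta(r_{ij})$. Equivalently, $\frac{d}{dt}h(r_{ij})\ge-\frac{a\gamma}{2}h(r_{ij})$.
3. We have $\frac d{dt}\|p_i-g_i\|^2\le-2\|u_i\|^2$ and $\|u_i\|\le\|\hat u_i\|\le2$.
4. Constraints with $r_{ij}\ge R$ can be deleted from (1).

*Proof.* The point $u=0$ is strictly feasible, so the minimizer is continuous in the data. Any two active constraints have independent normals: equal normals would put two robots at the same point, and opposite normals would force $\beta(r_{ij})+\beta(r_{il})=0$. By the KKT conditions, $u_i$ is the projection of $\hat u_i$ onto the intersection of at most two active constraint lines. Locally it is thus a continuous selection of finitely many smooth functions, and such a function is locally Lipschitz [14].

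Part 2 follows by adding the two constraints of the pair. Since $0$ is feasible, $u_i^T\hat u_i\ge\|u_i\|^2$, which gives part 3. The same speed bound holds after constraints are deleted, and $\beta(R)\ge2$. This gives part 4. ∎

Solutions are therefore unique, collision free and defined for all time. A robot with no neighbor within $R$ moves *freely*, along a straight line toward its goal. The free trajectory from the start is

$$\bar p_i(t)=g_i+e^{-t}(x_i-g_i).$$

## 4 Probability of $N$ Robot Deadlock

**Definition 1.** An instance *fails* if some $p_i(t)$ does not converge to $g_i$. Robot $i$ *ends in deadlock* if $u_i(t)\to0$ and $p_i(t)$ converges to a point other than $g_i$.

Put $\Lambda=\min\{\lambda^3,\lambda^2,N\}$.

**Theorem 1 (Probability of Deadlock).** There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $N\ge3$ and $ND^2\le\varepsilon_0L^2$. Let the starts and goals be independent uniform points of $W$, conditioned on feasibility. Under the controller (1)–(2), with any gains $k_p,\gamma>0$:

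- **(a)** The instance fails with probability at most $C\lambda^3\log(2+L/R)$.
- **(b)** With probability at least $1-e^{-c\Lambda}$, more than $c\Lambda$ robots end in deadlock.
- **(c)** If $NR^2\ge L^2$, then $\Lambda=N$, and (b) still holds when each $\hat u_i$ in (1) is replaced by $\hat u_i+d_i(t)$. The perturbations may be any measurable functions with $\|d_i\|\le\|\hat u_i\|/6$, and may depend on the instance.

The theorem answers the three questions of the introduction.

First, for $\lambda\le1$ the probabilities of deadlock and of failure both lie between $c\lambda^3$ and $C\lambda^3\log(2+L/R)$.

Second, as $N\to\infty$, the success probability tends to one if $\lambda^3\log(2+L/R)\to0$, and to zero if $\lambda\to\infty$. Up to the cube root of a logarithm, the capacity of the workspace is

$$N\asymp\frac LR\asymp\min\Big\{\frac LD,\ \frac\gamma{k_p}\Big\}.$$

Reliable operation thus requires both the workspace *diameter* and the barrier gain to grow at least linearly with the team.

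Third, part (c) applies whenever $N\ge(\gamma/8k_p)^2$. For fixed gains, a constant fraction of a large team deadlocks even if the robots are points. Small noise in the nominal control does not prevent this, and neither does a rule that turns it a few degrees to the right.

## 5 Two-Robot Encounters

An *encounter* of robots $i,j$ is a maximal time interval on which $r_{ij}\le R$. Write $q=p_i-p_j$ and $G=g_i-g_j$. When both robots are free, $q$ moves along a straight line toward $G$.

At the beginning of an encounter, let $b$ be the distance from the origin to the line through $q$ and $G$. If $q=G$, put $b=\|q\|$. The *weight* of the encounter is

$$\omega=1+\log(R/b)\ \ge1 .$$

Large weights correspond to nearly head-on encounters.

**Lemma 2 (Pairs Resolve Themselves).** Let two robots with $\|G\|>D$ begin an encounter at time $t_0$, and let no third robot come within $R$ of either.

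1. Once the encounter has ended, they do not meet again.
2. If $b>0$, then $\int_{t_0}^te^{s-t}\|u_i-\hat u_i\|\,ds\le R\omega$ for all $t$ in the encounter, and likewise for $j$.
3. If $b>0$, both robots converge to their goals.

*Proof.* Part 1 holds because a straight path that leaves a disc does not return.

Put $r=\|q\|$, and let $\phi\in[0,\pi]$ be the angle between $q$ and $G$. The KKT conditions give $u_i=\hat u_i+\mu_iq/r$ and $u_j=\hat u_j-\mu_jq/r$ with $\mu_i,\mu_j\ge0$. Hence

$$r\dot\phi=-\|G\|\sin\phi,\qquad \dot r+r=\|G\|\cos\phi+\mu_i+\mu_j. \tag{3}$$

The multipliers do not enter the equation for $\phi$, which is nonincreasing. Since $b>0$, its initial value $\phi_0$ is less than $\pi$.

We have $\int_{t_0}^te^{s-t}(\dot r+r)\,ds\le r(t)\le R$. If $\phi_0\le\pi/2$, this and (3) prove part 2. Otherwise, for as long as $\phi>\pi/2$,

$$-\|G\|\cos\phi=r\,\frac{d}{dt}\log\sin\phi\le R\,\frac{d}{dt}\log\sin\phi .$$

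This term contributes at most $R\log(1/\sin\phi_0)$. Because $\phi_0$ is obtuse, $\|G-q\|\ge\|G\|$ at time $t_0$. So $b=r\|G\|\sin\phi_0/\|G-q\|\le R\sin\phi_0$, and part 2 follows.

Part 3 is clear if the encounter ends. If it does not, then $\phi\to0$ by (3). By Lemma 1(3), there are times $t_n\to\infty$ at which $u_i,u_j\to0$. Along these times $\dot r\to0$, so (3) gives $\liminf r(t_n)\ge\|G\|>D$. Thus $\beta(r(t_n))$ is bounded away from zero, and both constraints are inactive at $t_n$ for large $n$. Therefore $\hat u_i(t_n),\hat u_j(t_n)\to0$. Distances to the goals are nonincreasing, so they tend to zero. ∎

An encounter thus displaces a robot by at most $R\omega$, however long it lasts.

## 6 Three-Robot Deadlock

Three robots behave differently. A robot with two active constraints applies a control at a vertex of its feasible polygon, and this vertex does not depend on its nominal control. We show that this situation can persist forever for all three robots at once.

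**Definition 2.** Consider three robots whose triangle has shortest side $r_{\min}$ and longest side $r_{\max}$. Let $v$ be the smallest of their nominal speeds. They form a *lock* if:

- **(L1)** $r_{\max}\le1.01\,r_{\min}$;
- **(L2)** each nominal control is within $15^\circ$ of the inward angle bisector at that robot;
- **(L3)** $r_{\max}\le v/100$ and $\beta(r_{\max})\le v/100$;
- **(L4)** every other robot is at distance at least $2r_{\max}$ from all three.

**Theorem 2 (Locks Are Permanent).** Three robots that form a lock at some time end in deadlock, and their mutual distances tend to $D$. This holds whatever nominal controls the other robots use in (1). It also holds if the three nominal controls are perturbed as in Theorem 1(c).

*Proof.* Label the robots $1,2,3$, and let the lock form at time $t_0$. Let $\xi_k$ solve $\nu_{kl}^T\xi_k=\beta(r_{kl})$ for both $l\in\{1,2,3\}\setminus\{k\}$. We study the auxiliary system $\dot p_k=\xi_k$, and then show that it is the true closed loop.

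**Shape.** Each side obeys $\dot r=-2\beta(r)$. The sides therefore keep their order and tend to $D$. Put $\sigma(r)=\beta(r)/r$ and $\Delta=\sigma(r_{\max})-\sigma(r_{\min})\ge0$. Then

$$\frac d{dt}\frac{r_{\max}}{r_{\min}}=-2\Delta\,\frac{r_{\max}}{r_{\min}}. \tag{4}$$

So (L1) persists, and all angles stay between $59^\circ$ and $61^\circ$.

If a vector has components in $[0,A]$ along two unit vectors at such an angle, its length is at most $\sqrt2A/\sin59^\circ\le1.7A$. Thus $\|\xi_k\|\le1.7\beta(r_{\max})$. It follows that $\xi_k\to0$ and that each robot travels a total distance of at most $r_{\max}(t_0)$.

**Orientation.** Let $o$ be the circumcenter, so that $\nu_{kl}^T(o-p_k)=r_{kl}/2$. Then

$$\xi_k=2\sigma(r_{\min})(o-p_k)+\xi_k',\qquad \|\xi'_k\|\le1.7\,\Delta\,r_{\max}.$$

The first term shrinks the triangle without turning it. Each side therefore turns at a rate of at most $3.4\,\Delta\,r_{\max}/r_{\min}$. By (4), it turns by at most $0.017$ radians in total, which is less than $1^\circ$.

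**Multipliers.** Let $v_k=\|\hat u_k(t_0)\|$. By (L3), at all later times

$$\|\hat u_k+d_k-\xi_k-\hat u_k(t_0)\|\le\Big(0.01+\frac{1.01}{6}+0.017\Big)v_k<0.2\,v_k .$$

Hence $\hat u_k+d_k-\xi_k$ stays within $15^\circ+12^\circ$ of the initial bisector. The cone spanned by the two normals $\nu_{kl}$ always contains the directions within $28^\circ$ of that bisector. Both KKT multipliers at $\xi_k$ are therefore positive.

**Other robots.** Let $r$ be the true distance from one of the three robots to any fourth robot. By (L4), $h(r)\ge2^ah(r_{\max})$ at time $t_0$. The auxiliary quantity $h(r_{\max})$ decays at exactly the rate $a\gamma/2$, and $h(r)$ decays no faster by Lemma 1(2). So the inequality persists.

As a function of $h$, the bound $\beta=\frac\gamma4h\,(h+D^a)^{1/a-1}$ is increasing, and it at least doubles when $h$ is multiplied by $2^a$. Hence $\beta(r)\ge2\beta(r_{\max})>\|\xi_k\|$. The constraints from other robots are strictly satisfied at $\xi_k$.

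**Conclusion.** Suppose that the true and auxiliary trajectories agree up to some time. The strict inequalities above show that $\xi_k$ solves (1) for a further positive time, so they continue to agree. They therefore agree forever. Each robot converges to a point at distance at least $0.99v$ from its goal. ∎

The Category A deadlock of [1] thus attracts an open set. The triangle cannot escape because it barely rotates, and rotation is exactly what the resolution algorithm of [1] supplies.

We next show that robots arriving from outside the reaction range form a lock, with a tolerance proportional to $R$. Fix unit vectors $\hat e_1,\hat e_2,\hat e_3$ at mutual angles of $120^\circ$.

**Lemma 3 (Capture).** There is an absolute constant $\eta\in(0,10^{-3}]$ with the following property. Let $R\le\eta$, and let three robots be alone in the plane, with goals $g_k\in B(\hat e_k/2,\eta)$. Suppose that

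$$p_k(t_0)=z+R\zeta_k,\qquad\|z\|\le\eta,\qquad\|\zeta_k+\hat e_k\|\le\eta .$$

Then at some time in $[t_0,t_0+600R]$ they form a lock with $r_{\max}<R$.

The proof is in the appendix. From now on $\eta$ is this constant, and a robot has *type* $k$ if its goal lies in $B(\hat e_k/2,\eta)$.

## 7 Lower Bound on the Probability of Deadlock

The difficulty is that other robots may disturb a triple before it locks. We divide a region into cells that are too sparsely populated to carry a disturbance from their boundary to their center.

**Lemma 4 (One Cell).** There is an absolute constant $\kappa\in(0,1)$ with the following property. Let $Q=B(z_0,\ell)\subset B(0,\eta)$. Suppose that exactly $n$ robots start in $Q$, with at least $\alpha n>0$ of each type. There is a set $E\subset Q^n$ of starts for these robots on which:

- the starts are more than $D$ from each other and from $\partial Q$;
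- three of the robots form a lock, whatever the collision-free starts and the goals of the robots outside $Q$.

The uniform measure $\Pr[E]$ of this set satisfies:

1. If $nR\le\kappa\ell$, then $\Pr[E]\ge c(\alpha nR/\ell)^3$.
2. Given $n_1,\kappa_1>0$, if $n\le n_1$, $R\ge\kappa_1\ell$ and $D/\ell\le c(n_1,\kappa_1)$, then $\Pr[E]\ge c(n_1,\kappa_1)$. In this case $E$ can be chosen so that the lock is present at time zero.

*Proof.* We begin with part 2. We may assume $D\le R/2$, so $\gamma\le16/(\kappa_1\ell)$. Put $r=10^{-4}\min\{1,\kappa_1\}\ell$. Place one robot of each type $k$ within $r/1000$ of $z_0-r\hat e_k/\sqrt3$. Place the others more than $D$ apart, at distances between $\ell/2$ and $3\ell/4$ from $z_0$. Since $\beta(r)\le\gamma r/4$, the three robots form a lock. The probability of this arrangement is bounded below as claimed.

We prove part 1 in four steps.

**Step 1: Aimed triples.** Let $J$ be the set of multiples of $R$ in $[0,\ell/100]$. Call a triple, with one robot of each type, *aimed* if for some $t_0\in J$ its free trajectories satisfy

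$$\bar p_k(t_0)=z+R\zeta_k,\qquad \|z-z_0\|\le\ell/10,\qquad\zeta_1=-\hat e_1,\qquad\|\zeta_k+\hat e_k\|\le\eta\ \ (k=2,3).$$

For small $\kappa$, the corresponding starts lie in $B(z_0,\ell/5)$. The map from $(z,\zeta_2,\zeta_3)$ to these starts has Jacobian $e^{6t_0}R^4$.

The relative position of any two of the robots moves along a line at speed at least $1/2$, and at time $t_0$ it must lie in a fixed set of diameter at most $4\eta R$. Hence any two of the starts determine $t_0$. A given triple is therefore aimed with probability of order

$$|J|\,\ell^2R^4/\ell^6\asymp(R/\ell)^3 .$$

At time $t_0$ the three distances exceed $R$ and are decreasing, so they exceeded $R$ earlier as well. Left alone, an aimed triple moves freely until $t_0$, and then locks by Lemma 3.

**Step 2: Clear triples.** Let $p_l'(t)$ be the trajectories of the other $n-3$ robots of the cell when they are run by themselves. Call an aimed triple *clear* if:

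- those $n-3$ starts are more than $D$ from each other and from $\partial Q$;
- $\|p'_l(t)-\bar p_k(t)\|>R$ for all $k,l$ and $t\le t_0$;
- $\|p'_l(t_0)-z\|>2404R$ for all $l$.

Speeds are at most $2$, so the others then stay more than $2R$ from the triple during $[t_0,t_0+600R]$. Thus a clear triple locks when the $n$ robots of the cell are run by themselves.

The first condition fails with probability at most $(nD/\ell)^2+2nD/\ell\le1/2$. Now fix the other starts, $t_0$ and the $\zeta_k$, and vary $z$. The second condition fails only if $z$ is within $R$ of one of the curves

$$t\mapsto g_k-R\zeta_k+e^{t-t_0}\big(p_l'(t)-g_k\big),\qquad 0\le t\le t_0 .$$

These curves do not depend on $z$ and have length at most $\ell$. The last two conditions therefore exclude a set of $z$ of area at most $CnR\ell$. For small $\kappa$, this is at most half of the available area. So an aimed triple is clear with probability at least $1/4$.

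**Step 3: Second moment.** Let $Y$ and $X$ count the aimed and the clear triples. We have $\mathbb EX\ge\mathbb EY/4$ and $\mathbb EY\ge c(\alpha nR/\ell)^3$.

Condition on the starts of one aimed triple. The expected numbers of aimed triples sharing zero, one and two robots with it are at most

$$Cn^3(R/\ell)^3,\qquad Cn^2|J|(R/\ell)^4,\qquad Cn(R/\ell)^2,$$

respectively. All three are bounded by a constant, so $\mathbb EY^2\le C\,\mathbb EY$. Taking $E=\{X>0\}$, we obtain

$$\Pr[E]\ge(\mathbb EX)^2/\mathbb EY^2\ge c\,\mathbb EY .$$

**Step 4: Robots outside the cell.** Compare the full system with the system of the $n$ cell robots alone. Call the outside robots *affected* from the start. A cell robot becomes affected when it first comes within $R$ of an affected robot in either system. By Lemma 1(4) and uniqueness of solutions, each robot follows the same trajectory in both systems until it is affected.

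Consider the least distance from $z_0$ to an affected robot, over both systems. It starts at $\ell$ or more and decreases at speed at most $2$. It also drops by at most $R$ whenever a new robot is affected, which happens at most $n$ times. At time $t$ it is therefore at least $\ell-2t-nR$.

The lock forms by time $\ell/100+600R\le\ell/50$, inside $B(z_0,\ell/4)$. Up to this time the two systems agree inside $B(z_0,\ell/2)$. So the lock, including condition (L4), also forms in the full system. ∎

We now combine the cells. The goals need not be random.

**Theorem 3 (Basin of Deadlock for Fixed Goals).** For each $\alpha>0$ there are $c,\varepsilon_0>0$ with the following property. Let $ND^2\le\varepsilon_0$, and fix goals in $W$ with at least $\alpha N$ of each type. Let the starts be uniform among the configurations in $W^N$ with all distances greater than $D$. Then conclusions (b) and (c) of Theorem 1 hold.

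*Proof.* Constants may depend on $\alpha$. Let $n_0$ be a large constant, put $N_0=n_0/\eta^2$, and choose $\varepsilon_0$ last. For independent uniform starts, placing the robots one at a time gives

$$\Pr[\text{all distances exceed }D]\ge\prod_{j<N}(1-jD^2)\ge e^{-\varepsilon_0N}. \tag{5}$$

Suppose that we condition on which robots start in a cell, and on all starts outside it. The starts inside are then uniform on a set containing $E$. The bounds of Lemma 4 therefore hold under this conditioning.

**Large teams.** Let $N\ge N_0$, and put

$$\ell=\max\Big\{\min\{\eta,\kappa/(2\lambda)\},\ \sqrt{n_0/N}\Big\}\le\eta,\qquad \bar n=N\ell^2\ge n_0 .$$

Place $M\ge\max\{1,c\eta^2/\ell^2\}$ disjoint cells of radius $\ell$ in $B(0,\eta)$. Call a cell *typical* if it holds at most $2\bar n$ robots and at least $\alpha\bar n/2$ of each type.

If more than half of the cells are not typical, at least $M/8$ of them violate the same one of these four requirements. For independent starts, apply the Chernoff bound to the total count in each such set of cells. This bounds the probability by $4\cdot2^Me^{-\alpha M\bar n/64}$, which is at most $e^{-cN}$ when $n_0$ is large. By (5), a bound of the same form holds for collision-free starts when $\varepsilon_0$ is small.

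Let $P$ be the least value of $\Pr[E]$ over typical cells. There are two cases.

- If $\lambda\ell\le\kappa/2$, a typical cell has $nR\le\kappa\ell$ and $nR/\ell\ge c\min\{1,\lambda\}$. Lemma 4(1) gives $P\ge c\min\{1,\lambda^3\}$. Also $M\ge c\max\{1,\lambda^2\}$.
- If $\lambda\ell>\kappa/2$, then $\bar n=n_0$, $R>\kappa\ell/(2n_0)$ and $D/\ell\le\sqrt{\varepsilon_0/n_0}$. Lemma 4(2) gives $P\ge c$. Also $M\ge cN$.

In both cases $PM\ge c\Lambda$. Given that at least half of the cells are typical, the number of cells in which $E$ occurs dominates a binomial variable with mean at least $PM/2$. It therefore exceeds $c\Lambda$ with probability at least $1-e^{-c\Lambda}$. Each such cell contributes three deadlocked robots, by Theorem 2.

To finish, note that for any $c_1,c_2>0$ there is $c>0$ with

$$(1-e^{-c_1N})(1-e^{-c_2\Lambda})\ge1-e^{-c\Lambda}\qquad(N\ge1,\ 0<\Lambda\le N). \tag{6}$$

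**Small teams.** Let $N<N_0$. Take the single cell $B(0,\eta)$ and one robot of each type. For small $\varepsilon_0$, these are exactly the robots starting in the cell with probability at least $c$. If $3R\le\kappa\eta$ and $NR^2<1$, apply Lemma 4(1). Otherwise $R\ge c$, and we apply Lemma 4(2). A lock forms with probability at least $c\min\{1,\lambda^3\}\ge c'\Lambda$. This proves (b), because $\Lambda<N_0$.

**Perturbations.** If $NR^2\ge1$, both arguments use only Lemma 4(2). The locks are then present at time zero, and Theorem 2 allows the perturbations. This proves (c). ∎

The hypothesis of Theorem 3 holds, for example, when many goals fill $W$ on a regular grid. These deadlocks are therefore not caused by crowded goals.

*Proof of Theorem 1(b) and (c).* Take $\alpha=\eta^2/2$. A uniform goal has each type with probability $\eta^2$. For large $N$, the Chernoff bound and (5) show that random feasible goals satisfy the hypothesis of Theorem 3 with probability at least $1-e^{-cN}$. For bounded $N\ge3$, they satisfy it with probability at least $c$ when $\varepsilon_0$ is small. Starts and goals remain independent after conditioning on feasibility. Apply Theorem 3 and (6). ∎

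## 8 Upper Bound on the Probability of Failure

We now show that a lightly loaded team almost always has only pairwise encounters, and that these form a forest. An encounter changes the paths of both robots, so it is not enough to count crossings of the free paths.

*Proof of Theorem 1(a).* We may assume that $\lambda$ is below a small absolute constant, since otherwise the bound is trivial. Independent uniform data are then feasible with probability at least $1-N^2D^2\ge1/2$. It suffices to bound, for independent data, the probability that the instance is feasible and fails.

**Step 1: The first exceptional encounter.** List the encounters in order of their starting times, breaking ties arbitrarily. Call an encounter *exceptional* if:

- one of its robots is still in an earlier encounter; or
- its two robots are already joined by a path of earlier encounters.

Until the first exceptional encounter, the team evolves as isolated pairs and single robots. By Lemma 2(1), the next starting time is always well defined. The listed encounters form a forest on the robots, so there are fewer than $N$ of them.

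Step 3 will show that their weights are almost surely finite. If no encounter is exceptional, Lemma 2(3) then shows that all robots converge to their goals.

Suppose instead that the first exceptional encounter is between robots $i$ and $j$ and starts at time $\tau$. Let $F$ consist of the one or two trees of earlier encounters that contain $i$ and $j$. Let $m$ be its number of vertices. For each edge $f$ of $F$ put $s_f=\lfloor\omega_f\rfloor\ge1$, and let

$$S=\sum_{f\in F}s_f,\qquad\rho=12RS .$$

The deviation $\delta_l=p_l-\bar p_l$ obeys $\dot\delta_l=-\delta_l+(u_l-\hat u_l)$. By Lemma 2(2), every robot of $F$ satisfies

$$\|p_l(t)-\bar p_l(t)\|\le2RS\qquad(0\le t\le\tau). \tag{7}$$

**Step 2: A geometric coincidence.** Call two robots *close* if their free trajectories are within $\rho$ of each other at some common time. By (7), the endpoints of each edge of $F$ are close. We claim that one of the following holds.

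- **(A)** $F$ is a single tree, and some pair that is not an edge of $F$ is close.
- **(B)** $F$ consists of two trees, and a robot of one is close to two distinct robots of the other.

If $i$ and $j$ lie in different trees, then one of them, say $i$, is in an encounter with a robot $l$ at time $\tau$. Then $j$ is close to both $i$ and $l$, which is (B).

If they lie in one tree and are not adjacent, (A) holds for the pair $\{i,j\}$.

If they are adjacent, they have met before. By Lemma 2(1), one of them, say $i$, began an encounter with a third robot $l$ between the two meetings. The distance $\|\bar p_i-\bar p_j\|$ is a convex function of $e^{-t}$. By (7) it is at most $R+4RS$ at both meetings, and hence in between. When $i$ met $l$, we therefore had $\|\bar p_j-\bar p_l\|\le2R+8RS\le\rho$. The pair $\{j,l\}$ is not an edge of the tree, so (A) holds.

In all cases $m\ge3$. Put $w_l=g_l-x_l$, so that $\bar p_l=x_l+(1-e^{-t})w_l$. If $l$ and $l'$ are close, then $x_l-x_{l'}$ lies in the strip of width $2\rho$ centered on the line spanned by $w_l-w_{l'}$. Two strips of this width that cross at an angle $\vartheta$ intersect in a set of diameter at most $4\rho/\sin\vartheta$.

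**Step 3: Integration along the forest.** Fix the labeled forest $F$, the integers $s_f$, and the order in which each robot has its encounters. Choose one enumeration $f_1,f_2,\dots$ of the edges that is compatible with these orders.

The encounters of $F$ can be *replayed* using only its $m$ robots. Begin with the free trajectories. At step $k$, wait until both robots of $f_k$ have finished their encounters from previous steps, and find the first subsequent time at which they are within $R$. From then on, let them follow the two-robot dynamics, which is free motion once the encounter ends. If a step cannot be carried out, discard the data. On the event under study, the replay reproduces the true encounters of $F$ and their weights.

We use the following coordinates: the vectors $w_l$, the start of one root in each tree, and $y_f=x_l-x_{l'}$ for each edge $f=\{l,l'\}$. This linear change of variables preserves volume, and $\|w_l\|\le2$.

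The dynamics commute with translating starts and goals together. By induction, after $k-1$ steps all displacements $p_l(t)-x_l$ depend only on $w$ and $y_{f_1},\dots,y_{f_{k-1}}$. The relative position of the pair $f_k$ is therefore $y_{f_k}+\psi(t)$, where $\psi$ does not depend on $y_{f_k}$.

Once both robots are free, $\psi$ runs along a segment of length at most $4$. For the encounter to occur with $\lfloor\omega_{f_k}\rfloor=s_{f_k}$, the translated segment must come within $R$ of the origin, and its line must pass within $Re^{1-s_{f_k}}$ of the origin. Thus, given $w$ and the earlier variables,

$$y_{f_k}\ \text{lies in a rectangle of length }6\text{ and width }2Re^{1-s_{f_k}}. \tag{8}$$

In the same way, an infinite weight confines $y_{f_k}$ to a segment. This argument applies to any forest of non-exceptional encounters, which proves the claim left open in Step 1.

The coincidence from Step 2 gives a further restriction.

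In case (A), let $f^*$ be the last edge, in our enumeration, on the path in $F$ between the two robots of the extra close pair. The difference of their starts is $\pm y_{f^*}$ plus a signed sum of earlier variables. So $y_{f^*}$ lies in two strips of width $2\rho$, one for the pair $f^*$ and one for the extra pair. Put

$$\Gamma=\min\{1,\rho/\sin\vartheta\},$$

where $\vartheta$ is the angle between the strips. This angle depends only on $w$. For this edge, the area in (8) is reduced to at most $CRe^{-s_{f^*}}\Gamma$.

In case (B), take the robot that is close to two others as the root of its tree. Given all other coordinates, its start lies in $W$ and in two strips of width $2\rho$. This set has area at most $C\rho\Gamma$, with $\Gamma$ defined by these two strips.

Integrate the coordinates in reverse order, beginning with this root in case (B). For fixed $w$, the volume of the event is in both cases at most

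$$C^mR^{m-1}\,S\,e^{-S}\,\Gamma .$$

The strips are parallel to the differences $w_l-w_{l'}$ of two distinct pairs. If the $w_l$ are independent and uniform on $B(0,2)$, these two differences have a bounded joint density with bounded support. Hence $\Pr[\sin\vartheta\le x]\le Cx$, and

$$\mathbb E\,\Gamma\le C\rho\log(2+1/\rho)\le CSR\log(2+1/R).$$

Finally, the sum of $S^2e^{-S}$ over all choices of the integers $s_f$ is at most $C^m$. A given forest, with given orders and a given coincidence, therefore occurs with probability at most

$$C^mR^m\log(2+1/R). \tag{9}$$

**Step 4: Counting.** There are $(m-2)!/\prod_l(\deg_l-1)!$ labeled trees with a given degree sequence. Each admits $\prod_l\deg_l!$ orderings of the edges at its vertices. There are at most $4^m$ degree sequences, and $\prod_l\deg_l\le2^m$ because the average degree is below $2$. So there are at most $8^mm!$ trees with such orderings on $m$ given robots.

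In case (B), adding the edge $\{i,j\}$ turns $F$ into a tree, so the same count applies. Marking the robots involved in the coincidence costs a factor of at most $Cm^3$. By (9), an exceptional encounter occurs with probability at most

$$\sum_{m\ge3}\binom Nm m!\,C^mR^m\log(2+1/R)\le\log(2+1/R)\sum_{m\ge3}(C\lambda)^m\le C'\lambda^3\log(2+1/R).$$

This completes the proof. ∎

## 9 Conclusions

We estimated the probability of deadlock for the decentralized single-integrator CBF-QP on random planar tasks at low density. The transition from success to deadlock occurs at $N\asymp L/R$, up to the cube root of a logarithm. It is driven by three-robot locks, which form at arbitrarily low density and are insensitive to small perturbations of the nominal controls. Beyond this threshold a team needs an additional mechanism, such as the rotation of [1], for typical tasks and not only for symmetric ones.

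Several questions remain open. The logarithm in Theorem 1(a) arises because we count every cycle of encounters as a failure, and we have not shown that it can be removed. For $\lambda>1$, we expect more deadlocks than the $c\min\{\lambda^2,N\}$ that we prove, since our argument uses only the beginning of the motion. Our constants are not optimized and do not give useful numerical predictions. Finally, the proofs rely on the feasibility of standing still, so double-integrator robots will need further ideas.

## Appendix: Proof of Lemma 3

Rescale by $\tilde p=(p-z)/R$ and $\tilde t=(t-t_0)/R$, which leaves velocities unchanged. Put $\theta=D/R\in[0,1)$. Since $\gamma R=8/(1-\theta)$, the constraint bound and the nominal controls become

$$\tilde\beta(r)=\frac{2}{1-\theta}\,r^{1-a}(r^a-\theta^a),\qquad \hat u_k=g_k-z-R\tilde p_k .$$

On bounded time intervals, $\hat u_k=\hat e_k/2+O(\eta)$, so $v\ge1/3$ for small $\eta$. It suffices to reach a state satisfying (L1), (L2) and $\tilde\beta\le1/300$ on all three sides. The last condition forces the original sides to be shorter than $R\le\eta$, which completes (L3).

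**Case 1: $\theta$ is close to one.** The robots move freely until the shortest side has length $1$. This takes less than one unit of time. The triangle is then within $O(\eta)$ of the one with vertices $-\hat e_k/\sqrt3$.

Speeds are at most $2$. Hence there is an absolute $\delta\in(0,1)$ such that, for small $\eta$, conditions (L1) and (L2) hold for a further time $\delta$, with $5^\circ$ in place of $15^\circ$. During this time we claim that

$$\nu_{kl}^Tu_k\ge\min\{\tilde\beta(r_{kl}),\,1/12\}.$$

This is clear if the constraint with $l$ is active. Otherwise $u_k=\hat u_k-\mu\nu_{kl'}$, where $l'$ is the third robot and $0\le\mu\le\|\hat u_k\|$. Then

$$\nu_{kl}^Tu_k\ge\|\hat u_k\|(\cos36^\circ-\cos59^\circ)\ge1/12 .$$

Each side is therefore nonincreasing, and it shrinks at a rate of at least $1/150$ while $\tilde\beta>1/300$. It starts this interval at length $1+O(\eta)$ and cannot fall below $\theta$. Choose $\theta_0<1$ and $\eta$ so that $1-\theta_0+O(\eta)<\delta/150$. For $\theta\ge\theta_0$, all three sides satisfy $\tilde\beta\le1/300$ at the end of the interval.

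**Case 2: $\theta\in[0,\theta_0]$.** First take the constant nominal controls $\hat e_k/2$ and the initial positions $-\hat e_k$. By symmetry and uniqueness, the triangle stays equilateral with fixed orientation. Its side obeys

$$\dot r=-2\min\{\sqrt3/4,\ \tilde\beta(r)\},\qquad r(0)=\sqrt3 .$$

The side shrinks at a rate of at least $1/300$ while $\tilde\beta>1/600$. So $\tilde\beta\le1/600$ at time $600$, and the required conditions then hold with a margin independent of $\theta$.

For $\theta\in[0,\theta_0]$ and $\tilde t\le600$, these reference trajectories, together with $\theta$, stay in a compact subset of the region where all sides exceed $\theta$. By Lemma 1(1) and Grönwall's inequality, the true trajectories differ from them by $O(\eta)$, uniformly in $\theta$. For small $\eta$, the required conditions therefore hold at time $600$. ∎
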